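# What a unit of strength buys in the knapsack game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the monotone game of Apolloni, Bassis, Gaito, Malchiodi and Zoppis, two players solve the same random knapsack instance with Sahni's algorithm. A player's strength is the size $k$ of the sets he enumerates, and the return on strength is treated as unknown. We compute this return for $n$ items with independent uniform weights and profits and capacity $\beta n$, where $1/6<\beta<1/2$ is fixed. For all $k$ up to a small constant times $\ln n$, the expected distance from the optimum has order $(k+1)^2n^{-(k+1)/(k+2)}$. If $k\to\infty$ and $k=o(\ln n)$, the distance is asymptotic to $(k/e)^2n^{-(k+1)/(k+2)}$ in probability. For fixed $k\ge1$ its rescaled law tends to a mixture of Weibull laws. For fixed strengths $1\le j<k$, the weaker player avoids defeat with probability asymptotic to a positive constant times $n^{-(k-j)/(k+2)}$.

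*Keywords:* Monotone games; Knapsack problem; Sahni's algorithm; Average-case analysis; Poisson approximation

## 1. Introduction

An approximation scheme promises that more effort will not give a worse answer. Its worst-case guarantee says little about how much better a typical answer becomes. Apolloni et al. [1] build a learning problem on this lack of information. Their main example is the following.

**The knapsack game.** *Alice and Bob meet on a series of random knapsack instances.*

- *A player of strength $k$ runs Sahni's algorithm [2]: he tries every set of at most $k$ items, completes it greedily, and keeps the best result.*
- *The larger profit wins the contest, and equal profits tie.*
- *Alice's strength never changes, while Bob gains one unit after each defeat.*

The analysis in [1] is distribution-free and uses only monotonicity. We ask for the quantities that it leaves unspecified. How far from the optimum is a player of strength $k$, and how often does a weaker player keep up with him?

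We answer for independent uniform weights and profits and capacity $\beta n$ with $1/6<\beta<1/2$. This range includes the usual choice of half the expected total weight.

- The expected error has order $(k+1)^2n^{-(k+1)/(k+2)}$, uniformly for $k\le c_0\ln n$ with a constant $c_0>0$ (Theorem 6). Successive strengths thus give $n^{-1/2},n^{-2/3},n^{-3/4},\dots$
- The leading constant is $e^{-2}$ when $k\to\infty$ and $k=o(\ln n)$ (Theorem 7).
- For fixed $k\ge1$, the rescaled error tends to a Weibull law of shape $k+2$ with a random scale (Theorem 10).
- For fixed strengths $1\le j<k$, the probability of a tie is asymptotic to a positive constant times $n^{-(k-j)/(k+2)}$ (Theorem 13).

Sahni [2] bounded the relative error by $1/(k+1)$ in the worst case. The closest average-case result is that of Calvin and Leung [3]. They treat the greedy algorithm, which is strength $0$, and find a limit law on the scale $n^{-1/2}$ in a model with random capacity. Mastin and Jaillet [4] study a relative of strength $1$ whose greedy routine does not sort the items. At the other extreme, the optimum lies below its linear relaxation by an amount of order $\ln^2n/n$, by Lueker [5] and Goldberg and Marchetti-Spaccamela [6]. This fact underlies the analysis of exact core algorithms [7]. Our error curve joins these two scales. We know of no earlier determination of its order at any fixed positive strength.

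The main observation is that the loss of a greedy run is the time integral of its residual capacity. When this integral is used as a clock, lucky fits occur at a bounded rate. For upper bounds we enlarge a set of reachable capacities step by step, an idea used by Lueker [8] for subset sums.

Section 2 sets up these tools. Section 3 gives the error curve, Section 4 the limit law, and Section 5 the outcome of a contest. Section 6 lists what remains open.

## 2. The probabilistic framework

**Definition 1.** Fix $\beta\in(1/6,1/2)$ and put $\theta=3(1-2\beta)/4$. An instance has capacity $\beta n$ and $n$ items whose weights $w$ and profits $z$ are independent and uniform on $(0,1)$. The *completion* of a feasible set $F$ of *forced* items is obtained by visiting all other items in decreasing order of $z/w$ and packing each one that still fits. Let $S_k$ be the largest profit of a completion with $|F|\le k$, and let $\mathrm{Err}_k=\mathrm{OPT}-S_k$.

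As in [2], the greedy routine continues past items that do not fit.

An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. Since $\mathrm{Err}_k\le n$, such events do not affect our moment estimates. For a set of reals, $|\cdot|$ is Lebesgue measure. We often use Mecke's formula [9]: for a Poisson process $\Pi$ of intensity $\mu$ and $f\ge0$,
$$\mathrm E\sum_{F\subset\Pi,\ |F|=j}f(F,\Pi\setminus F)=\frac1{j!}\int \mathrm E f(\{o_1,\dots,o_j\},\Pi)\,d\mu^j .$$

### 2.1. From an instance to a stream

Choose an integer $H$ with $k+1\le H\le H^*:=\lceil\ln n\rceil+1$. Scan and pack the items in decreasing order of ratio until the remaining capacity $u$ first belongs to $[H,H+1)$. Every completion of at most $k$ forced items contains all scanned items, so only unscanned items need be forced.

Let $\lambda$ be the last ratio scanned and $\nu$ the number of unscanned items. For $\rho\le1$ we have $\mathrm P(z/w<\rho)=\rho/2$ and $\mathrm E[w;\,z/w\ge\rho]=1/2-\rho/3$. Since $2\theta<1$, Hoeffding's inequality gives, outside a negligible event,
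$$\lambda=2\theta+O(n^{-1/3})<1,\qquad \nu=\theta n+O(n^{2/3}).$$
From now on we condition on scanned items satisfying these estimates, and we write
$$x=\nu^{1/(k+2)}.$$

The unscanned items are independent and uniform on the triangle $0<z<\lambda w$, $w<1$. Their weights have density $2w$ and are independent of their ratios, which are uniform on $(0,\lambda)$.

Let $\Pi$ be a Poisson process of items $(w,t)\in(0,1]\times(0,\infty)$ with intensity $2w\,dw\,dt$, and let $N$ be its $(\nu+1)$th arrival time. By the usual representation of uniform order statistics, we may identify the unscanned items with the first $\nu$ arrivals, giving $(w,t)$ the ratio $\lambda(1-t/N)$. A subset of $\Pi$ is *available* if all its times are below $N$.

The *cost* of an item is $\kappa=wt$. In the coordinates $(w,\kappa)$ the intensity is $2\,dw\,d\kappa$. We write $w(F)$ and $\kappa(F)$ for sums over $F$.

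A *run* from capacity $c$ accepts each arriving item that fits. Let $R_t(c)$ be its residual capacity, and put
$$K_t(c)=\int_0^tR_s(c)\,ds=tR_t(c)+\kappa(\text{items accepted by time }t),\qquad G(c)=K_\nu(c).\tag{1}$$
The *deficiency* of a forced set $F\subset\Pi$ is
$$D(F)=\kappa(F)+G(u-w(F)),$$
where the run takes place on $\Pi\setminus F$.

**Fact 2.** *Let $U$ be the profit of the scanned items plus $\lambda u$. Then $U\ge\mathrm{OPT}$, and $U$ is nondecreasing in $H$. Outside a negligible event, all available $F$ with $|F|\le k$ satisfy*
$$U-(\text{profit of the completion of }F)=\bigl(2+O(n^{-1/3})\bigr)\frac{D(F)}n.\tag{2}$$

**Proof.** Every feasible profit is at most $\lambda\beta n+\sum(z-\lambda w)_+=U$. Lowering $H$ values part of the capacity at ratios below $\lambda$, so it cannot increase $U$.

By (1), the left side of (2) equals $(\lambda/N)\bigl(\kappa(F)+K_N(u-w(F))\bigr)$. Since $K_t$ is increasing and concave with $K_0=0$, the ratio $K_N/K_\nu$ lies between $1$ and $N/\nu$. Finally, $N=\nu+O(n^{2/3})$ outside a negligible event. □

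### 2.2. The cost clock

Call a region of the $(w,t)$ plane *predictable* if its section at time $t$ is determined by the past before $t$. The expected number of Poisson points in such a region equals its expected intensity measure. Suppose that this measure is always at most $p$. Given the past at any stopping time, a further point then falls in the region with probability at most $p$. In particular, two points fall in it with probability at most $p^2$.

**Lemma 3.** *Consider a run on $\Pi$, possibly with finitely many fixed items added. Let $I_t$ be a predictable set of weights with $|I_t|\le\delta$. Call $(w,t)$ a* hit *if $w\in I_t$, $w\le R_{t-}$ and $K_t\le L$. The region of hits has intensity measure at most $2\delta L$, and its part up to time $t_0$ has measure at most $2\delta K_{t_0}$.*

*For $L<\nu$, $c\ge1$ and $j\le k$ it follows that*
$$\mathrm P(G(c)\le L)\le \frac{2L^2}\nu,\tag{3}$$
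$$\mathrm E\,\#\{F\subset\Pi:\ |F|=j,\ D(F)\le L\}\le\frac{(2L)^j}{j!^2}\cdot\frac{2L^2}{\nu}.\tag{4}$$

**Proof.** The hits in a time interval $dt$ have measure at most $2\delta R_t\,dt=2\delta\,dK_t$. Integration gives the first two assertions.

If $G(c)\le L$, then $R_\nu\le L/\nu$. The item that takes the residual into $[0,L/\nu]$ is a hit for $I_t=[R_{t-}-L/\nu,R_{t-}]$, which proves (3). For (4), apply Mecke's formula and (3). The $j$-tuples of total cost at most $L$ have measure $(2L)^j/j!$, and $u-w(F)\ge1$. □

### 2.3. Following all capacities at once

At any time, $[0,H+1)$ splits into finitely many intervals $[a,b)$ on which $R_t(c)=c-a$. We call them *teeth*. Indeed, an item of weight $w$ splits each tooth of length $\ell>w$ into teeth of lengths $w$ and $\ell-w$, and leaves the others unchanged.

Put $\ell_i=(3/4)^i$. Let $T_0$ be the time of the $(2H+2)$th arrival of weight at least $1/2$. Let $T_{i+1}$ be the time of the first arrival after $T_i$ with weight in $[\ell_i/4,\ell_i/2]$. Define
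$$V_i=(H+1)T_0+\sum_{r<i}\ell_r(T_{r+1}-T_r).$$

**Lemma 4.** *For all $c<H+1$ we have $R_{T_i}(c)\le\ell_i$ and $K_{T_i}(c)\le V_i$. This remains true if items are added to $\Pi$ while the $T_i$ are kept unchanged. For $p\ge1$,*
$$\|T_i\|_p\le C_p(H+\ell_i^{-2}),\qquad \|V_i\|_p\le C_p(H^2+\ell_i^{-1}),\qquad \mathrm EK_t(c)\le C(H^2+\sqrt t).$$

**Proof.** A residual above $1$ accepts every item, so it cannot last beyond $T_0$. A residual at most $\ell_i$ either accepts the item at $T_{i+1}$ and becomes at most $3\ell_i/4$, or is already below $\ell_i/2$. This proves the pathwise bounds.

The increment $T_{i+1}-T_i$ is exponential with rate $3\ell_i^2/16$, so Minkowski's inequality gives the moment bounds. For the last bound use $K_t\le V_i+\ell_it$ with $\ell_i$ of order $\min(1,t^{-1/2})$. □

None of these runs accepts an item with $t>T_i$ and $w>\ell_i$. All the other items of $\Pi$ form the *$i$-base*, which determines the runs and all the times $T_r$. The *$i$-pool* consists of the items with $w>\ell_i$ and $\kappa>T_i$. It is disjoint from the base because $t\ge\kappa$.

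By the strong Markov property, given the base, the pool is a Poisson process with intensity $2\,dw\,d\kappa$. Forcing pool items does not change the function $G$.

## 3. Measuring the error along the strength scale

The short teeth provide a small set of capacities that the greedy routine fills well. Each forced item multiplies the measure of this set by about $x$.

**Lemma 5.** *Suppose $x\ge2$. There is a variable $V$, determined by the $3$-base of $\Pi$, with $\|V\|_p\le C_p(H^2+x)$ and the following property. Whatever finite set of fixed items is added to $\Pi$, there is a set $F$ of $k$ items, each of weight at least $1/2$, such that*
$$D(F)\le V+Y,\qquad \mathrm E[Y^p\mid\text{base}]^{1/p}\le C_pk^2x .$$

**Proof.** Let $J$ be least with $\ell_J\le1/(16x)$. Call a capacity $c$ *good* if $R_{T_J}(c)\le x^{-k}\ell_J$. A good capacity satisfies
$$G(c)\le V_J+\nu x^{-k}\ell_J\le V_J+x.$$
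Put $V=V_J+x+kT_3$. For $k=0$ every capacity is good, so assume $k\ge1$.

Let $I_0,\dots,I_k$ be windows of length $1/4$, with $I_i=I_0+3i/4$ and $I_k$ centered at $u$. The teeth at time $T_J$ that lie inside $I_0$ have total length at least $1/8$. At least a fraction $x^{-k}$ of each is good. Choose a set $\mathcal T_0\subset I_0$ of good capacities with $|\mathcal T_0|=x^{-k}/8$.

Inspect the pool items of weight at least $1/2$ in order of cost. Their weights are independent and uniform on $[1/2,1]$. Their costs form an independent rate-one Poisson process starting at $T_3$. For $i\le k-1$ we construct
$$\mathcal T_i\subset I_i,\qquad |\mathcal T_i|=x^{i-k}/8,\tag{5}$$
so that each point of $\mathcal T_i$ is a good capacity plus the weights of $i$ distinct inspected items.

Given $\mathcal T_{i-1}$, of measure $\delta$, take $m=\lceil8x\rceil$ fresh items. Let $\mathcal T'$ be the part of $I_i$ covered by the $m$ translates $\mathcal T_{i-1}+w$. One translate covers a given point of $I_i$ with probability $2\delta$, and $2\delta m\le9/8$. Hence
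$$\mathrm E|\mathcal T'|=\tfrac14\bigl(1-(1-2\delta)^m\bigr)\ge\delta m/4 .$$
Also $|\mathcal T'|\le\delta m$. So, with probability at least $1/8$, we have $|\mathcal T'|\ge\delta m/8\ge\delta x$. Repeat with fresh items until this happens, and trim $\mathcal T'$ to obtain $\mathcal T_i$.

Finally, inspect items until $u-w\in\mathcal T_{k-1}$. Each succeeds with probability $1/(4x)$. We obtain $k$ items $F$ for which $u-w(F)$ is good.

The number of inspected items has conditional $L^p$ norm at most $C_pkx$. The same holds for the amount by which the last inspected cost exceeds $T_3$. Take $Y$ to be $k$ times that amount. □

**Theorem 6.** *In the model of Definition 1 there are constants $c_0,c_1,c_2>0$ such that, for all large $n$ and all $0\le k\le c_0\ln n$,*
$$c_1(k+1)^2n^{-\frac{k+1}{k+2}}\le\mathrm E\,\mathrm{Err}_k\le c_2(k+1)^2n^{-\frac{k+1}{k+2}} .$$

**Proof.** Take $H=H^*$. For large $n$ and every $k\le H^*-1$ we have $x\ge2$ and
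$$(k+2)^2x=\frac{x}{\ln^2x}\,\ln^2\nu .\tag{6}$$
In particular $H^2=O((k+1)^2x)$. The items given by Lemma 5 have times at most $2D(F)$, so they are available outside a negligible event. Fact 2 yields
$$\|\mathrm{Err}_k\|_p\le C_p(k+1)^2x/n,\tag{7}$$
which proves the upper bound.

Applying Lemma 5 and Fact 2 at strength $H^*-1$, where $x$ is bounded, also gives
$$0\le U-\mathrm{OPT}=O_{\mathrm P}(\ln^2n/n).\tag{8}$$
By monotonicity of $U$, (8) holds for every smaller $H$ as well.

For the lower bound put $L=\alpha(k+1)^2x/(2e^2)$, where $\alpha<1$ and $\alpha x\ge e^2$. Since $\sum_j(k+1)^{2j}/j!^2\le e^{2k+2}$, summing (4) gives
$$\mathrm P\bigl(D(F)\le L\text{ for some }|F|\le k\bigr)\le\frac{(k+1)^4\alpha^{k+2}}{2e^2}.\tag{9}$$
For $\alpha=1/4$ the right side is below $0.03$ for every $k$.

If $c_0$ is small, then $x$ exceeds any prescribed constant throughout $k\le c_0\ln n$. So (9) applies, and $U-S_k\ge L/n$ with probability at least $0.9$. By (6) and (8), a small enough $c_0$ also ensures $U-\mathrm{OPT}\le L/(2n)$ with probability at least $0.9$. When both events occur, $\mathrm{Err}_k\ge L/(2n)$. □

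Choosing the forced items in large blocks attains the constant in (9).

**Theorem 7.** *In the model of Definition 1, if $k\to\infty$ and $k=o(\ln n)$, then*
$$\frac{\mathrm{Err}_k}{(k/e)^2\,n^{-(k+1)/(k+2)}}\longrightarrow1$$
*in probability and in mean.*

**Proof.** Take $H=H^*$. Here $x\to\infty$, $x\sim n^{1/(k+2)}$, and $H^2=o(k^2x)$ by (6). The lower bound follows from (2), (8) and (9) with $\alpha$ close to $1$. By (7), it remains to find, with probability tending to one, an available $F$ with $D(F)\le(1+o(1))k^2x/(2e^2)$.

Fix a small $\varepsilon=\ell_i$. By Stirling's formula we can fix $d$ with
$$(1+\varepsilon)^d(d/e)^{2d}\ge64\,d\cdot d!^2 .$$
Split the $i$-pool at random into $r'=\lceil(1+\varepsilon)k/d\rceil$ independent parts. In each part the weights are uniform on $(\varepsilon,1]$, and the *excess costs* $\kappa-T_i$ form a Poisson process of rate $\varrho=2(1-\varepsilon)/r'$. Put
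$$b=(1+\varepsilon)(d/e)^2x/\varrho,\qquad \mu=d(1+\varepsilon)/2 .$$

*One block step.* Let $\mathcal T$ lie in a window $I$ of length $1/4$ and have measure $\delta\le x^{-2d}$. Suppose at least half its measure lies in the left half of $I$; the other case is symmetric. In a fresh part, consider the $d$-sets with total excess cost at most $b$ and total weight in $[\mu,\mu+1/8]$. Their weights translate the left half of $I$ into $I+\mu$.

A sum of $d$ of the weights has a symmetric unimodal density, so it lies in $[\mu,\mu+1/8]$ with probability at least $1/(8d)$. The number of these sets therefore has mean at least
$$\frac{(\varrho b)^d}{8d\cdot d!^2}\ge8x^d.$$
Only intersecting pairs of sets contribute to its variance, which is $O(x^{2d-1})$. With probability $1-o(1)$ there are thus at least $4x^d$ such sets.

For distinct sets $F,F'$, conditionally on all the costs,
$$\mathrm E\bigl|(\mathcal T+w(F))\cap(\mathcal T+w(F'))\bigr|\le\delta^2/(1-\varepsilon).$$
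The sum of all pairwise overlaps has mean $O(x^{2d}\delta^2)=o(x^d\delta)$. By the Bonferroni and Markov inequalities, the translates cover measure at least $x^d\delta$ in $I+\mu$ with probability $1-o(1)$, uniformly in $\mathcal T$.

*Combining the steps.* Start from a set $\mathcal T_0$ of good capacities as in Lemma 5. Try the parts in turn until $r=\lfloor k/d\rfloor-1$ block steps have succeeded. The expected number of failures is $o(r')$, so the parts suffice with probability $1-o(1)$. The resulting set has the measure prescribed by (5) for $rd$ items.

Finish with $k-rd<2d$ single steps from Lemma 5, using items of excess cost above $b$. The total shift of the windows is fixed in advance, so we can place the first window to make the last one centered at $u$. We obtain
$$D(F)\le rb+O_{\mathrm P}(H^2+kx)\le\Bigl(\frac{(1+\varepsilon)^2}{1-\varepsilon}+o_{\mathrm P}(1)\Bigr)\frac{k^2x}{2e^2}.$$
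All times in $F$ are at most $D(F)/\varepsilon$, so $F$ is available with probability $1-o(1)$. Let $\varepsilon\to0$. □

## 4. Identifying the law at a fixed strength

All completions draw on the same light items, and the randomness of these items survives in the limit. To describe it, let $\Pi^*$ be a Poisson process on $(0,\infty)^2$ with intensity $2w\,dw\,dt$.

Call $c\ge0$ *exact* if the run on $\Pi^*$ from $c$ reaches residual zero in finite time. Let $\kappa(c)$ be the total cost of the items it accepts, and put
$$\mathcal M_a=\frac1a\sum_{c\in[0,a)\text{ exact}}\delta_{\kappa(c)},$$
where $\delta_s$ is the unit mass at $s$. We shall show that $\mathcal M_a$ converges as $a\to\infty$, because runs forget their initial capacity.

Suppose that a residual is uniform on $[0,\ell)$ and an item $w<\ell$ arrives. The new residual is uniform on $[0,w)$ with probability $w/\ell$, and uniform on $[0,\ell-w)$ otherwise. This defines a *length chain* $X_t$, driven by $\Pi^*$ and by auxiliary coins.

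**Claim 8.** *For $v<X_0$ we have $\mathrm P(X_t>v)=e^{-v^2t}$. Let two chains use the same items and independent coins, and let $\tau$ be their meeting time. Then $\mathrm P(\tau>t)\to0$ as $a^2t\to\infty$, uniformly over initial lengths at least $a$.*

**Proof.** Averaged over the items, the chain jumps from $\ell$ into $dv\subset(0,\ell)$ at rate
$$\Bigl(2v\cdot\frac v\ell+2(\ell-v)\cdot\frac v\ell\Bigr)dv=2v\,dv .$$
This gives the first assertion.

The map $(w,t)\mapsto(w/a,a^2t)$ preserves the law of $\Pi^*$, so assume $a=1$. Fix $\eta\in(0,1)$. At any time $t\ge1$, both lengths lie in $[\eta/\sqrt t,\,1/(\eta\sqrt t)]$ except with probability $4\eta^2$.

From such a state the chains meet before $2t$ with probability at least some $p(\eta)>0$. It suffices that the next item lighter than $1/(\eta\sqrt t)$ arrives before $2t$, that its weight $w$ lies in $(\eta/(2\sqrt t),\eta/\sqrt t)$, and that both chains move to $w$. Hence
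$$\mathrm P(2^i<\tau\le2^{i+1})\ge p(\eta)\bigl(\mathrm P(\tau>2^i)-4\eta^2\bigr).$$
Summing over $0\le i<m$ gives $\mathrm P(\tau>2^m)\le4\eta^2+1/(m\,p(\eta))$. □

For the rest of the paper $k\ge1$ is fixed and $H=2k+1$. We realize $\Pi$ as the image of $\Pi^*\cap\{w\le x\}$ under $(w,t)\mapsto(w/x,x^2t)$. Then $G(c)/x$ is the value of $K_h$ for the run from $xc$ on $\Pi^*\cap\{w\le x\}$, where $h=\nu/x^2=x^k$.

**Lemma 9.** *There is a random measure $\mathcal M$ on $[0,\infty)$, with $\mathrm E\mathcal M(ds)=2\,ds$, such that $\int\Psi\,d\mathcal M_a\to\int\Psi\,d\mathcal M$ in $L^1$ for every continuous $\Psi$ of bounded support.*

*Moreover, let $g$ be a probability density on $[1,H+1)$, let $\psi$ be Lipschitz with bounded support, and put $\Psi(s)=\int_s^\infty\psi$. Then*
$$x^k\int g(c)\,\psi(G(c)/x)\,dc\longrightarrow\int\Psi\,d\mathcal M\quad\text{in }L^1.\tag{10}$$
*The same holds for a sequence of such densities converging to $g$ in $L^1$.*

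**Proof.** We may assume that $\psi$ is $1$-Lipschitz, bounded by $1$ in absolute value, and zero beyond $y$. We work in the coordinates of $\Pi^*$, where the hit bounds of Lemma 3 hold unchanged. Let $Q$ be the left side of (10), and put
$$Q_a=\frac ha\int_0^a\psi(K_h(c))\,dc .$$

*(1) The mean of $\mathcal M_a$.* A positive exact capacity $c$ has a unique last item $(w,t)$, and this item satisfies $R_{t-}(c)=w$. Apply Mecke's formula to it, and change variable from $w$ to $c$ on each tooth. This gives
$$\mathrm E\sum_{0<c<a\text{ exact}}\Psi(\kappa(c))=\int_0^a\mathrm E\int_0^\infty2R_t(c)\Psi(K_t(c))\,dt\,dc=2a\int_0^\infty\Psi .$$
We used that $K_\infty(c)=\infty$ almost surely for fixed $c>0$. Indeed, the residual almost surely stays positive, and each stay at a residual $r$ adds an exponential variable of mean $1/r\ge1/a$. Thus $\mathrm E\mathcal M_a=2\,ds+\delta_0/a$.

*(2) Fixed $a$.* Call an item *cheap* if $w<a$ and $wt\le y$. The number $P$ of cheap items is Poisson with mean $2ay$.

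If $K_h(c)\le y$, the run accepts only cheap items up to time $h$. So $c=c'+r$, where $c'$ is exact, $\kappa(c')\le y$ and $0\le r\le y/h$. In particular $|Q_a|\le2^Py/a$.

Conversely, let $c'<a$ be exact with $\kappa(c')\le y$. For large $h$, the interval $[c',c'+y/h]$ lies in one tooth at the time of the last cheap item. No later item fits by time $h$, since it would be cheap. Hence $K_h(c'+r)=\kappa(c')+hr$ on this interval.

It follows that $Q_a=\int\Psi\,d\mathcal M_a$ for all large $h$. By dominated convergence, $Q_a\to\int\Psi\,d\mathcal M_a$ in $L^1$.

*(3) Comparing two starts.* Each of $Q$ and $Q_a$ has the form $h\,\mathrm E[\psi(K_h)\mid\Pi^*]$ for a random initial capacity. We compare $Q_a$ with $Q'$, which is either $Q$ with $x\ge a$, or $Q_{a'}$ with $a'\ge a$. Primes mark the run belonging to $Q'$.

Fix $t_0>0$. Let $\Delta$ be the expected total variation distance between the two laws of $R_{t_0}$ given $\Pi^*$. Couple the initial capacities, using only the items up to $t_0$, so that $\mathrm P(R_{t_0}\ne R'_{t_0})=\Delta$. Each capacity separately remains independent of $\Pi^*$. Put
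$$\omega=\min\{2,\ 2\cdot\mathbf 1[R_{t_0}\ne R'_{t_0}]+K_{t_0}+K'_{t_0}\}.$$
Then
$$|\psi(K_h)-\psi(K'_h)|\le\omega\,\bigl(\mathbf 1[K_h\le y]+\mathbf 1[K_h'\le y]\bigr).$$

If $K_h\le y$, the residual starts in $[0,y/h]$, or enters it by a hit up to time $t_0$, or enters it by a later hit. Treating these cases in turn, Lemma 3 gives
$$h\,\mathrm E[\omega;\,K_h\le y]\le 2y/a+4y\,\mathrm EK_{t_0}+2y^2\,\mathrm E\omega ,$$
and likewise for the primed run.

By Claim 8, a uniform start has $\mathrm ER_t\le t^{-1/2}$, so $\mathrm EK_{t_0}\le2\sqrt{t_0}$. By Lemma 4, the start defining $Q$ has $\mathrm EK_{t_0}=O(\sqrt{t_0}+1/x)$. Therefore
$$\mathrm E|Q_a-Q'|\le C_{y,k}\bigl(1/a+1/x+\sqrt{t_0}+\Delta\bigr).\tag{11}$$

*(4) The distance $\Delta$.* Let two length chains move together once they meet. For $Q'=Q_{a'}$, Claim 8 then gives $\Delta\to0$ as $a\to\infty$, uniformly in $a'\ge a$.

For $Q'=Q$, fix $\eta>0$ and return briefly to the coordinates of $\Pi$. By Lemma 4 there is a fixed time $t_1$ at which, with probability at least $1-\eta$, all teeth are shorter than $1$ and averaging $g$ over each tooth changes it by at most $\eta$ in $L^1$. After this averaging, the residual is a mixture of uniform laws on tooth lengths, and the restriction on weights no longer matters.

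In the coordinates of $\Pi^*$ this happens at time $t_1/x^2\to0$, and the length drawn from the mixture tends to infinity in probability. With probability tending to one, the chain started from $a$ has not yet moved. Since $\eta$ is arbitrary, Claim 8 gives $\lim_{a\to\infty}\limsup_{x\to\infty}\Delta=0$.

Now let $x\to\infty$, then $a\to\infty$, then $t_0\to0$ in (11). By step (2), the integrals $\int\Psi\,d\mathcal M_a$ are Cauchy in $L^1$, and $Q$ has the same limit. Step (1) extends the Cauchy property to every continuous $\Psi$ of bounded support. So $\mathcal M_a$ converges vaguely in probability to a random measure with the stated mean. The last assertion follows from (3). □

For $j\ge1$ define
$$\Lambda_j(y)=\frac{2^j}{j!\,(j+1)!}\int(y-s)_+^{\,j+1}\,\mathcal M(ds).$$
The scaling of $\Pi^*$ shows that the processes $s\mapsto\mathcal M[0,bs]$ and $s\mapsto b\,\mathcal M[0,s]$ have the same law for each $b>0$. Hence $\Lambda_j(y)$ has the law of $y^{j+2}\Lambda_j(1)$. Also
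$$\mathrm E\Lambda_j(1)=\frac{2^{j+1}}{j!\,(j+2)!}.$$

**Theorem 10.** *In the model of Definition 1, fix $k\ge1$. Then $0<\Lambda_k(1)<\infty$ almost surely, and*
$$n^{\frac{k+1}{k+2}}\,\mathrm{Err}_k\longrightarrow2\Bigl(\frac{\theta\,\xi}{\Lambda_k(1)}\Bigr)^{\frac1{k+2}}$$
*in distribution and with all positive moments, where $\xi$ is a standard exponential variable independent of $\mathcal M$.*

**Proof.** It suffices to consider sequences along which $u$ converges. Fix $y>0$ and a small $\varepsilon=\ell_i$, and let $\mathcal P$ be the $i$-pool. For $1\le j\le k$, let $g_j$ be the density of $u$ minus the sum of $j$ independent uniform variables on $(\varepsilon,1]$.

Given the base, the expected number of $j$-sets $F\subset\mathcal P$ with $D(F)\le yx$ is $x^{j-k}\Lambda_j^{(n)}(y)$, where
$$\Lambda_j^{(n)}(y)=\frac{(2(1-\varepsilon))^j}{j!^2}\,x^k\int g_j(c)\Bigl(y-\frac{jT_i+G(c)}x\Bigr)_+^j\,dc .$$
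Since $T_i/x\to0$ in probability, Lemma 9 and monotonicity in $y$ give
$$\Lambda_j^{(n)}(y)\to(1-\varepsilon)^j\Lambda_j(y)\quad\text{in }L^1.\tag{12}$$

We use the following form of the Chen–Stein bound [10]. Let $Z$ be a sum of indicators $Z_\alpha$, each independent of the family of indicators outside a neighborhood $B_\alpha\ni\alpha$. Then
$$|\mathrm P(Z=0)-e^{-\mathrm EZ}|\le\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathrm EZ_\alpha\,\mathrm EZ_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathrm E[Z_\alpha Z_{\alpha'}].$$

Condition on the base and on the number $m=(2(1-\varepsilon)y+o_{\mathrm P}(1))x$ of pool items with cost at most $T_i+yx$. These items are independent. Take the indicators of $D(F)\le yx$ for their $k$-subsets, with intersecting sets as neighbors. Given all items but one member of $F$, its indicator has mean at most
$$q=\frac{|\{c\in[1,H+1):G(c)\le yx\}|}{1-\varepsilon}.$$
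By (3), $q=O_{\mathrm P}(x^{-k})$. The Chen–Stein error is therefore $O(m^{2k-1}q^2)=O_{\mathrm P}(1/x)$, and the conditional mean of $Z$ is $(1+o_{\mathrm P}(1))\Lambda^{(n)}_k(y)$. Writing $D_{\mathcal P}$ for the least deficiency of a $k$-subset of $\mathcal P$, we obtain
$$\mathrm P(D_{\mathcal P}>yx\mid\text{base})\to\exp\bigl(-(1-\varepsilon)^k\Lambda_k(y)\bigr)\quad\text{in probability}.\tag{13}$$

Call an item *marginal* if $w\le\varepsilon$ or $\kappa\le\sqrt x$. Outside a negligible event, every item outside $\mathcal P$ is marginal, and every pool item of cost $O(x)$ is available. For $1\le j\le k$, the calculation behind (4) gives
$$\mathrm E\,\#\{F:\ |F|\le j,\ D(F)\le yx,\ \text{and }|F|<j\text{ or }F\text{ has a marginal item}\}\le(C_{y,k}\,\varepsilon+o(1))\,x^{j-k}.\tag{14}$$

Combine (13) with (14) for $j=k$, and let $\varepsilon\to0$. The probability that every available set of at most $k$ items has deficiency above $yx$ tends to
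$$\mathrm Ee^{-\Lambda_k(y)}=\mathrm Ee^{-y^{k+2}\Lambda_k(1)}.$$
By Lemma 5 this tends to zero as $y\to\infty$, so $\Lambda_k(1)>0$ almost surely. Equations (2) and (8) give the stated limit law, and (7) gives the moments. □

## 5. Deciding a single contest

Let Alice have strength $k$ and Bob strength $j$, with $1\le j<k$ fixed. Bob loses unless $S_j=S_k$. This event is rare, so Theorem 10 alone does not give its asymptotic probability. We need two estimates on its own scale, which is $x^{j-k}$. We keep the notation of the preceding proof.

**Claim 11.** *Consider pairs of available sets $F,F'$ with different completions, such that $|F|\le j$, $|F'|\le k$, and both deficiencies are at most $2yx$. The expected number of such pairs for which $|F\cup F'|<j+k$, or $F'$ has a marginal item, is at most $(C_{y,k}\,\varepsilon+o(1))x^{j-k}$.*

**Proof.** Put $L=2yx$ and $\delta=L/\nu$. If two available forced sets lead to the same packed set at time $\nu$, they also do at time $N$. So we may drop availability and count pairs whose packed sets differ at time $\nu$.

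By Mecke's formula, treat $O=F\cup F'$ as a fixed set added to $\Pi$. Let $W_t$ and $W'_t$ be the total weights that the two runs have accepted from $\Pi$ by time $t$. Both final residuals are at most $\delta$, so
$$W_\nu,W'_\nu\in\mathcal J:=\bigcup_{O'\subseteq O}[u-w(O')-\delta,\ u-w(O')].$$
Since $u\ge2k+1$, we have $0\notin\mathcal J$.

For the first run, define hits by the condition
$$W_{t-}+w\in\mathcal J\cup(W'_{t-}+\mathcal J-\mathcal J),$$
and define them symmetrically for the second. By Lemma 3, the region of all hits has measure $O(\delta L)=O(x^{-k})$.

Suppose the runs accept different subsets of $\Pi$ by time $\nu$. The last item accepted by exactly one of them is a hit, because $W-W'$ does not change afterwards. The last item of $\Pi$ accepted by the other run is a second, distinct hit. This case has probability $O(x^{-2k})$.

Otherwise there is still one hit, and two distinct subsets of $O$ have weights within $\delta$ of each other. The latter condition restricts the weights of $O$ to a set of measure $O(\delta)=O(x^{-k-1})$.

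Integrate each item of $O$ over $(w,\kappa)\in(0,1]\times(0,L]$. The two cases contribute $O(x^{|O|-2k})$ and $O(x^{|O|-2k-1})$. Both are $o(x^{j-k})$, except for the first when $|O|=j+k$. There the marginal item gives an additional factor $\varepsilon+o(1)$. □

**Claim 12.** *For fixed $y\ge1$ and large $n$, the probability that $S_k$ is attained by a forced set $F$ with $|F|\le j$ and $D(F)>yx$ is at most $C_kx^{j-k}/y$.*

**Proof.** For $x\le L\le2x^2$, let $\mathcal E_L$ be the event that both of the following hold:

- some $F$ with $|F|\le j$ has $D(F)\le L$;
- every $k$-set of items of weight at least $1/2$ has deficiency above $L/4$.

The run of such an $F$ contains a hit $o$, as in the proof of (3). Apply Mecke's formula to $F$ and $o$ together, so that they become fixed items added to $\Pi$.

Whether $o$ is a hit is determined by $F$ and the $3$-base of $\Pi$. Given this base, Lemma 5 bounds the probability of the second condition by
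$$\mathbf 1[V>L/8]+C_{p,k}(x/L)^p .$$
This bound does not depend on $F$ or $o$, and its mean is $O((x/L)^p)$. The hits have measure at most $2L^2/\nu$ on every realization. The integral over $F$ contributes $O(L^j)$. With $p=j+3$ we get
$$\mathrm P(\mathcal E_L)\le C_k\frac{L^{j+2}}\nu\Bigl(\frac xL\Bigr)^{j+3}=C_k\,x^{j-k}\,\frac xL .$$

Outside a negligible event, a set $F$ attaining $S_k$ has $D(F)\le x^2$, by Lemma 5. If also $|F|\le j$ and $L/2<D(F)\le L$, then $\mathcal E_L$ occurs. Indeed, a set violating the second condition would be available and, by (2), strictly better. Sum over $L=2yx,4yx,\dots$ □

**Theorem 13.** *In the model of Definition 1, for fixed $1\le j<k$,*
$$\mathrm P(S_j=S_k)\sim c_{j,k}\,(\theta n)^{-\frac{k-j}{k+2}},\qquad c_{j,k}=\mathrm E\int_0^\infty e^{-\Lambda_k(s)}\,d\Lambda_j(s)\in(0,\infty).$$

**Proof.** Fix $y\ge1$ and $\varepsilon=\ell_i$. For $|\eta|<1$, let $Z_\eta$ count the $j$-sets $F\subset\mathcal P$ with
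$$D(F)\le yx\qquad\text{and}\qquad D_{\mathcal P\setminus F}>(1+\eta)D(F).$$
Mecke's formula for the pool gives
$$x^{k-j}\,\mathrm EZ_\eta=\mathrm E\int_0^y\mathrm P\bigl(D_{\mathcal P}>(1+\eta)sx\mid\text{base}\bigr)\,d\Lambda_j^{(n)}(s).$$
By (12) and (13), the integrator and the integrand are monotone functions converging in probability to continuous limits. The integral is at most $\Lambda_j^{(n)}(y)$, which is uniformly integrable. So, as $n\to\infty$ and then $\eta,\varepsilon\to0$, the right side tends to
$$c(y):=\mathrm E\int_0^ye^{-\Lambda_k(s)}\,d\Lambda_j(s)<\infty .$$

Now take $\eta>0$. Negligible events may be discarded, since the second moment of $Z_{\pm\eta}$ is polynomially bounded.

*Upper bound.* On a tie, some forced set of at most $j$ items attains $S_k$. Apart from the events bounded in Claim 12 and (14), it is a $j$-subset of $\mathcal P$ with deficiency at most $yx$. By (2) it is then counted by $Z_{-\eta}$.

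*Lower bound.* Distinct subsets of $\mathcal P$ have distinct completions. So at most one set counted by $Z_\eta$ strictly beats every other completion of strength $k$, and if one does, the contest is a tie.

Every other counted set $F$ has a rival $F'$ with a different completion and at least the same profit. By (2), $D(F')\le(1+\eta)D(F)$, so $F'$ is not a $k$-subset of $\mathcal P\setminus F$. The pair $(F,F')$ is therefore among those counted in Claim 11. Hence
$$\mathrm P(S_j=S_k)\ge\mathrm EZ_\eta-(C_{y,k}\,\varepsilon+o(1))x^{j-k}.$$

Together the two bounds give, for every $y\ge1$,
$$c(y)\le\liminf x^{k-j}\mathrm P(S_j=S_k)\le\limsup x^{k-j}\mathrm P(S_j=S_k)\le c(y)+C_k/y .$$
Thus $c(y)$ is bounded, and letting $y\to\infty$ proves the formula. The constant is positive because $\mathcal M$ is nonzero and locally finite. □

**Corollary 14.** *Let Alice have fixed strength $k\ge2$, and let Bob start from strength $1$, playing on independent instances from Definition 1. The probability that he obtains any tie before reaching strength $k$ is asymptotic to $c_{k-1,k}(\theta n)^{-1/(k+2)}$. For any fixed threshold in $(0,1)$ and all large $n$, the least strength that brings his defeat probability below the threshold is $k$.*

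**Proof.** The first probability is $1-\prod_{j=1}^{k-1}\bigl(1-\mathrm P(S_j=S_k)\bigr)$, and the term $j=k-1$ dominates by Theorem 13. For the second assertion, every strength below $k$ loses with probability at least $1-\mathrm P(S_{k-1}=S_k)\to1$, while strength $k$ never loses. □

## 6. Conclusions

On uniform instances with $1/6<\beta<1/2$, the return on strength can be computed. For fixed $k$, one more unit divides the expected error by a factor of order $n^{1/((k+2)(k+3))}$. The returns diminish quickly, but a contest registers any improvement, however small. Against a fixed Alice and on large instances, Bob therefore saves no strength by tolerating a fixed probability of defeat.

The arguments leave open:

- the capacities with $\beta\le1/6$, where weights and ratios of the unscanned items need not be independent;
- the leading constant of the error when $k$ is proportional to $\ln n$;
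- closed forms for the law of $\Lambda_k(1)$ and for the constants $c_{j,k}$.
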